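# Causal Embeddings Generically Identify Nonlinear Cyclic Graphs from Functional Data with Hidden Confounders

Claude

*Autonomous unpublished manuscript*

## Abstract

We study structural equation models for random functions in which each node acts on its children through an unknown low-dimensional causal embedding. The mechanisms may be nonlinear and non-additive, and the directed graph is arbitrary. In the embedded coordinates we require regular noise and a unique equilibrium with positive Jacobian. We prove that, generically, the true graph is the smallest graph compatible with the joint law of the functions. This happens in two regimes.

For infinite-dimensional curves, the hidden confounder can be arbitrary, subject to a positivity condition. Every such model with linear embeddings and finite variance becomes identifiable once almost any linear effect is added outside the embedded spaces. Each edge can then be read from a bivariate law.

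For models with linear embeddings and smooth positive densities, one dimension beyond the embedding suffices when the confounder has finitely many states. Identifiability then holds almost surely after an arbitrarily small random perturbation. In this second regime, allowing countably many states destroys identifiability.

## 1 Introduction

**Motivation.** Networks of curves, such as EEG signals, are likely to involve feedback, nonlinear responses and unmeasured common causes at the same time. Roy, Wong and Ni (2023) took the first step toward feedback with their FENCE model, which confines all causal effects to finite-dimensional embedded subspaces. Their identifiability theorem assumes linear mechanisms, non-Gaussian noise, stability, disjoint cycles and causal sufficiency. They name hidden confounders, nonlinear mechanisms and the choice of the embedded dimension as open directions.

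In FENCE the embedding serves to reduce dimension. We show that it can also supply the identification. A curve sends causal information through a few coordinates, but it can receive information in all of them. This asymmetry orients edges and separates direct causes from indirect ones. It is invisible in FENCE, because there the effects must also land inside the embedded subspace.

**Challenges.** (i) With unrestricted mechanisms and no embedding, a law can be generated in any causal order. (ii) In nonlinear feedback systems, d-separation need not imply conditional independence (Spirtes, 1995). (iii) A hidden confounder can imitate an edge. (iv) The embedding is unknown, so a competing model may use a different one, possibly nonlinear and of larger dimension.

**Related work.** Acyclic functional graphs have been identified under linear non-Gaussian assumptions (Zhou et al., 2023; Yang et al., 2024), nonlinear additive Gaussian assumptions (Lee and Li, 2022), and an ordering of conditional covariances (Li and Tan, 2026). These results assume causal sufficiency; see Ni (2026) for a review. For scalar variables with cycles, linear non-Gaussian models are in general identified only up to an equivalence class (Lacerda et al., 2008), and Dai et al. (2026) characterize this class with latent variables. Nonparametric methods use σ-separation, which does not resolve the edges inside a feedback component (Forré and Mooij, 2018; Bongers et al., 2021).

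The closest idea is that of Cai et al. (2018), who orient an edge between two discrete variables using a compact representation of the cause. Chicharro et al. (2020) derive orientation rules from sufficient statistics. Bing et al. (2026) identify causal bottlenecks when the graph is acyclic and known.

We also borrow three tools. Signals outside the Cameron–Martin space can be detected without error, which underlies perfect classification of curves (Delaigle and Hall, 2012; Berrendero et al., 2018). Rank conditions can replace conditional independence in finite mixtures (Anandkumar et al., 2012; Mazaheri et al., 2023). Our random perturbations and dimension counts follow Sauer et al. (1991) and Hunt et al. (1992).

**Contributions.** All results assume regular noise and a unique equilibrium with positive Jacobian. None restricts the graph.

1. If each curve determines its embedded inputs, the graph and the embeddings are identifiable under arbitrary hidden confounding that satisfies positivity (Theorem 2.1). This property is generic for infinite-dimensional curves with linear embeddings and finite variance (Theorem 3.1).
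2. If the law has a density satisfying a rank condition, they are identifiable under finite-state confounding (Theorem 2.2). This condition is generic for smooth models with linear embeddings, even with only one spare dimension per node (Theorem 3.2). The number of states cannot be allowed to be infinite (Proposition 2.3).
3. In the generic case of the first regime, pairwise canonical correlations recover the graph. This requires known finite-dimensional spaces containing the embedded subspaces, sub-Gaussian tails, and a suitable threshold and resolution (Theorem 4.1).

## 2 Model Definition and Causal Identifiability

### 2.1 Notations

Let $\mathcal G$ be a directed graph on $[p]=\{1,\dots,p\}$ without self-loops. Write $\mathrm{pa}(j)$ for the parents of $j$ and $\mathrm{fa}(j)=\mathrm{pa}(j)\cup\{j\}$. Node $j$ carries a random element $Y_j$ of a real separable Hilbert space $\mathcal H_j$, of finite or infinite dimension. All auxiliary spaces are standard Borel, and all maps are Borel.

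A set used as a subscript denotes the corresponding tuple, except that for dimensions we write $K_A=\sum_{j\in A}K_j$. The *rank* of a function $f(x,x')$ on $E\times E'$ is the supremum of the ranks of the finite matrices $(f(x_a,x'_b))$ with $x_a\in E$ and $x'_b\in E'$.

### 2.2 Model framework

A *causal embedding* is a surjective $C^1$ map $\phi_j:\mathcal H_j\to\mathbb R^{K_j}$ whose derivative is everywhere surjective, with $K_j<\dim\mathcal H_j$. We allow $K_j=0$ only for nodes without children, and give $\mathbb R^0$ Lebesgue measure one. The model is

$$
Y_j=F_j(S_{\mathrm{pa}(j)},U_j),\qquad S_j=\phi_j(Y_j),\qquad j\in[p], \tag{2.1}
$$

where $U_j$ is exogenous. With $g_j=\phi_j\circ F_j$, the embedded variables solve the finite-dimensional system $S=g(S,U)$.

When $\phi_j$ is linear, put $\mathcal N_j=\ker\phi_j$ and let $\mathcal Q_j$ be the orthogonal projection onto $\mathcal N_j$. The causal embedded subspace is then $\mathcal D_j=\mathcal N_j^\perp$.

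### 2.3 Causal identifiability

Unused edges can always be added to a model. The appropriate goal is therefore to show that the true structure is the smallest one.

**Definition 2.1** (*Causal identifiability*). A model is *identifiable against* a class of models if every member of the class with the same law of $Y$, with graph $\mathcal G'$ and embeddings $\phi'_j$, satisfies:

1. every edge of $\mathcal G$ is an edge of $\mathcal G'$;
2. $\ker D\phi'_\ell(y)\subseteq\ker D\phi_\ell(y)$ for all $y$ and every $\ell$ with a child in $\mathcal G$.

The second condition gives $K_\ell\le K'_\ell$, and $\mathcal D_\ell\subseteq\mathcal D'_\ell$ for linear embeddings. Two identifiable members of a class that have the same law thus have the same graph. They also have the same embedded dimension at every node with a child.

**Assumption 1** (*Hidden confounder*). The variables $U_1,\dots,U_p$ are independent given an unobserved variable $Z$.

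Each $U_j$ may contain $Z$, so the confounder can enter every mechanism in any way.

**Assumption 2** (*Regular embedded noise*). We have $U_j=(\epsilon_j,W_j)$, where $\epsilon_j\in\mathbb R^{K_j}$ has a Lebesgue density given $(W_j,Z)$. For each $w$, the map $g_j(s_{\mathrm{pa}(j)},\epsilon,w)$ is $C^1$ in $(s_{\mathrm{pa}(j)},\epsilon)$ and is a diffeomorphism of $\mathbb R^{K_j}$ in $\epsilon$.

The remaining noise $W_j$ is unrestricted. Additive noise, location-scale noise and random coefficients are all covered.

**Assumption 3** (*Equilibrium*). For every $u$, the equation $s=g(s,u)$ has exactly one solution, and $\det(I-D_sg)>0$ there.

This holds in acyclic models, in contractive models, and in linear models under the stability assumption of Roy et al. (2023).

Some restriction on confounding is necessary, because $Z=Y$ explains any law without edges. We use the next two assumptions as alternatives.

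**Assumption 4** (*Positivity*). For all $j$, $z$ and $s_{\mathrm{pa}(j)}$, every open $O\subseteq\mathcal H_j$, and every Borel $A\subseteq\phi_j(O)$ of positive Lebesgue measure,

$$
\mathbb P\{F_j(s_{\mathrm{pa}(j)},U_j)\in O\cap\phi_j^{-1}(A)\mid Z=z\}>0 .
$$

Thus each curve keeps some private variation in every direction. For linear $\phi_j$, an independent additive Gaussian component with injective covariance is enough, however small it is.

**Assumption 5** (*Finite-state confounding*). The variable $Z$ takes finitely many values.

The number of values is unknown, and a competing model may use any finite number.

Our first identifying condition is tailored to infinite-dimensional curves.

**Definition 2.2** (*Revealing model*). A model is *revealing* if, for every $j$, the input $S_{\mathrm{pa}(j)}$ is almost surely a Borel function of $Y_j$. It is *linearly revealing* if each coordinate of $S_{\mathrm{pa}(j)}$ is an $L^2$ limit of continuous affine functions of $Y_j$.

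**Example 2.1.** Let $\mathcal H_j=L^2[0,1]$, and let $\phi_j$ return the coefficients on orthonormal $C^1$ curves $v_{j1},\dots,v_{jK_j}$. Suppose that the parents modulate both the mean and the amplitude:

$$
Y_j=m_j(S_{\mathrm{pa}(j)},Z)+\sum_k\epsilon_{jk}v_{jk}+\mathcal Q_j\big[\sigma_j(\cdot,S_{\mathrm{pa}(j)})B_j\big].
$$

Here the standard normal variables $\epsilon_{jk}$, the Brownian motions $B_j$ and $Z$ are independent. The curves $m_j(s,z)$ and $\sigma_j(\cdot,s)>0$ are $C^1$. Assumptions 1–4 hold if $s\mapsto(\phi_jm_j(s_{\mathrm{pa}(j)},z))_j$ is a $C^1$ contraction for each $z$. The quadratic variation of $Y_j$ determines $\sigma_j(\cdot,S_{\mathrm{pa}(j)})$. So the model is revealing whenever each map $s\mapsto\sigma_j(\cdot,s)$ is injective.

**Theorem 2.1.** *Consider a revealing model satisfying Assumptions 1–4.*

*(a) For $\ell\ne j$, the edge $\ell\to j$ is present if and only if some nonconstant continuous real function of $Y_\ell$ is almost surely a Borel function of $Y_j$.*

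*(b) The model is identifiable against all models satisfying Assumptions 1–4.*

*(c) Let $\ell\to j$ and write $S_\ell=k(Y_j)$. In every model satisfying Assumptions 1–4 with the same law, $\phi_\ell=\chi\circ\phi'_\ell$ for a continuous $\chi$. Moreover, for almost every input $s'$, we have $k(F'_j(s',U'_j))=\chi(s'_\ell)$ almost surely.*

The direction in (a) comes from continuity. The shared quantity $S_\ell$ is a continuous function of the cause and a discontinuous function of the effect. The criterion involves only two nodes, so it remains valid when other nodes are unobserved. It also depends only on null sets, so it survives selection of subjects with any positive inclusion probability. Part (c) says that every compatible model predicts a real effect of $\ell$ on $j$ when the inputs of $j$ are set by intervention.

Our second condition concerns the opposite situation, in which no curve determines anything about another. Let $\gamma=\bigotimes_j\gamma_j$, where each $\gamma_j$ is a centered Gaussian measure on $\mathcal H_j$ with injective covariance. Let $\mathcal H_j^n$ be the span of the first $n$ covariance eigenvectors, or $\mathcal H_j$ if $n\ge\dim\mathcal H_j$. Given $j$, $\ell$ and $n$, write a point as $y=(x,x',t)$. Here $x\in\mathcal H_j^n$, $x'\in\mathcal H_\ell^n$, and $t$ collects all remaining coordinates of all nodes.

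**Definition 2.3** (*Rich model*). A model is *rich* if $Y$ has a continuous positive density $f$ with respect to such a $\gamma$, and the following holds for every edge $\ell\to j$, every $n$, and $\gamma$-almost every $t$. The function $f(\cdot,\cdot,t)$ has infinite rank on $E\times E'$ whenever $E$ is uncountable and $\phi_\ell(y_\ell)$ takes uncountably many values as $x'$ ranges over $E'$.

**Example 2.2.** Let $Y_1$ and $\xi$ be independent standard normal vectors in $\mathbb R^2$. Let $S_1$ be the first coordinate of $Y_1$, and put $Y_2=(S_1,\sin S_1)+\xi$. Up to a positive function of $s$, the density is $\exp(x_1s+x_2\sin s)$. For distinct $x$, these functions of $s$ are linearly independent, as one sees by evaluating along $s_0+2\pi\mathbb Z$ and then varying $s_0$. By analyticity they remain independent on every uncountable set. The model is therefore rich.

**Theorem 2.2.** *A rich model is identifiable against all models satisfying Assumptions 1–3 and 5.*

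The two regimes tolerate different amounts of confounding, and this difference is unavoidable.

**Proposition 2.3.** *Every law with a continuous positive density with respect to $\gamma$ is generated by a model with no edges that satisfies Assumptions 1–4 and has a countably valued $Z$.*

Both theorems start from a formula for the joint law as a product of node factors and one Jacobian determinant. For Theorem 2.1 we use the fact that the determinant does not change null sets. For Theorem 2.2 we use the fact that it is a finite sum of products. All proofs are in the Supplementary Materials.

## 3 Prior Specifications and Generic Identifiability

We now show that both identifying conditions are generic. Start from a *base model* with linear embeddings on an arbitrary graph $\mathcal G$. Its mechanisms may ignore some of their inputs. We place a prior on perturbations of this model. Neither of the priors below changes the embedded system $S=g(S,U)$.

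**Prior on the effect curves.** Let $Y^0$ be the solution of the base model. For linear maps $\Lambda_j:\mathbb R^{K_{\mathrm{pa}(j)}}\to\mathcal N_j$, consider the mechanisms

$$
F_j^\Lambda(s,u)=F_j(s,u)+\Lambda_js. \tag{3.1}
$$

The columns of $\Lambda_j$ are effect curves orthogonal to $\mathcal D_j$.

**Theorem 3.1.** *Suppose that every $\mathcal H_j$ is infinite-dimensional, that the base model satisfies Assumptions 1–4, and that $\mathbb E\|Y^0\|^2<\infty$. Let $\Gamma_j$ be the covariance operator of $\mathcal Q_jY_j^0$ on $\mathcal N_j$. Then model (3.1) satisfies Assumptions 1–4. It is linearly revealing, so that Theorem 2.1 applies, whenever*

$$
\Lambda_jc\notin\operatorname{ran}\Gamma_j^{1/2}\qquad\text{for all }j\text{ and all }c\ne0. \tag{3.2}
$$

*Condition (3.2) holds outside a meagre set of $\Lambda$. It holds with probability one if the columns of each $\Lambda_j$ are independent Gaussian elements of $\mathcal N_j$ with arbitrary means and covariance $\sigma^2\Gamma_j$, for any $\sigma>0$.*

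The effect curves therefore need not be rougher than the data. An arbitrarily small Gaussian curve with covariance proportional to $\Gamma_j$ is enough.

**Prior on a smooth perturbation.** For the second regime, we need the base model to have regular densities.

**Assumption 6** (*Smooth base*). For every $C\subseteq[p]$, the law of $(S_C,Y^0_{[p]\setminus C})$ has a positive, locally Lipschitz density $f_C$ with respect to the corresponding image of $\gamma$.

For example, this holds for $Y_j=\Sigma_jm_j(S_{\mathrm{pa}(j)})+\xi_j$ under Assumption 3. Here the $\xi_j\sim\gamma_j=N(0,\Sigma_j)$ are independent and each $m_j$ is a $C^2$ map into $\mathcal H_j$.

Let $\gamma_j(\cdot\mid s_j)$ be the Gaussian conditional law on the level set $\{\phi_j=s_j\}$. Take the functions $\cos(\langle\omega,y_j\rangle+\omega'\cdot s_{\mathrm{pa}(j)})$ and the corresponding sines, with $(\omega,\omega')$ in a countable dense set. From each one, subtract its mean in $y_j$ under $\gamma_j(\cdot\mid\phi_jy_j)$. This gives bounded Lipschitz functions $b_{j1},b_{j2},\dots$. Choose $c_{jm}>0$ with $\sum_mc_{jm}(\|b_{jm}\|_\infty+\operatorname{Lip}b_{jm})\le1/2$, and set

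$$
h_j=\sum_m\theta_{jm}c_{jm}b_{jm},\qquad\theta_{jm}\overset{\text{iid}}{\sim}\mathrm{Uniform}(-1,1).
$$

Fix $\delta\in(0,1]$. In the perturbed model, each node first computes its base output. With probability $\delta$, independently of everything else, it replaces that output by a draw from the probability measure

$$
\{1+h_j(y_j,S_{\mathrm{pa}(j)})\}\,\gamma_j(dy_j\mid S_j). \tag{3.3}
$$

The law of $Y$ changes by at most $p\delta$ in total variation.

**Theorem 3.2.** *Suppose that the base model satisfies Assumptions 1–3, 5 and 6. For every $\delta\in(0,1]$, the perturbed model satisfies Assumptions 1–3 and 5. For almost every $\theta$ it is rich, so that Theorem 2.2 applies.*

The only requirement on the dimensions is $\dim\mathcal H_j\ge K_j+1$.

## 4 Graph Estimation

In a linearly revealing model, Theorem 2.1(a) can be checked with second moments, even though the mechanisms are nonlinear. Suppose that each $\mathcal D_\ell$ lies in a known nonzero space $V_\ell$ of dimension at most $R$, such as a spline space. Let $T_j^m$ be the span of the first $m$ elements of a fixed orthonormal basis of $\mathcal H_j$. For $\ell\neq j$, define

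$$
\Delta_m(\ell,j)=\min_{0\ne a\in V_\ell}\ \min_{u\in T_j^m}\frac{\operatorname{Var}(\langle a,Y_\ell\rangle-\langle u,Y_j\rangle)}{\operatorname{Var}\langle a,Y_\ell\rangle}.
$$

This is one minus a squared canonical correlation. From $2n$ independent subjects, form $n$ disjoint pairwise differences. Replace the variances above by empirical second moments of these differences to obtain $\widehat\Delta_m$. Let $\widehat{\mathcal G}$ contain $\ell\to j$ exactly when $\widehat\Delta_m(\ell,j)<\tau$.

**Theorem 4.1.** *Consider a linearly revealing model satisfying Assumptions 1–4, with linear embeddings, $\mathcal D_\ell\subseteq V_\ell$ and $\mathbb E\|Y\|^2<\infty$.*

*(a) For every edge, $\Delta_m(\ell,j)\to0$ as $m\to\infty$. There is a $\Delta_*>0$ such that $\Delta_m(\ell,j)\ge\Delta_*$ for all $m$ and all non-edges.*

*(b) Let $0<\tau\le\Delta_*/3$, and take $m$ large enough that $\Delta_m<\tau/3$ on all edges. Suppose that every centered continuous linear functional of $Y$ has sub-Gaussian norm at most $\kappa$ times its standard deviation. Then $\mathbb P(\widehat{\mathcal G}=\mathcal G)\ge1-\alpha$ whenever*

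$$
n\ge C\kappa^4\{R+m+\log(p/\alpha)\},
$$

*where $C$ is an absolute constant.*

The procedure solves $p(p-1)$ canonical correlation problems and involves no search over graphs. The gap $\Delta_*$ and the required resolution $m$ depend on the model, so the guarantee is not uniform.

## 5 Discussion

The results address the three open directions of Roy et al. (2023) at the level of generic identifiability. They do not contain that paper's theorem. In FENCE the part of a curve outside $\mathcal D_j$ is independent of everything else, so a FENCE model with an edge is neither revealing nor rich. Further assumptions such as non-Gaussianity are needed in that exceptional case.

We have worked with the law of the curves. Suppose that $\mathcal H_j$ is a known finite-dimensional space, observed with independent Gaussian errors of a common variance at more than $\dim\mathcal H_j$ points, through a design of full column rank. The residuals then determine the error variance, and deconvolution determines the law of $Y$. So Theorem 2.2 applies to such data. Theorem 2.1 uses arbitrarily fine resolution, and we make no claim for it on a fixed noisy grid.

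Finally, we have identified graphs and embeddings. Beyond Theorem 2.1(c), we have not identified interventional distributions.

## References

Anandkumar, A., Hsu, D., Huang, F. and Kakade, S. (2012). Learning mixtures of tree graphical models. *NeurIPS*.

Berrendero, J. R., Cuevas, A. and Torrecilla, J. L. (2018). On the use of reproducing kernel Hilbert spaces in functional classification. *JASA* 113.

Bing, S., Wahl, J. and Runge, J. (2026). Structural causal bottleneck models. arXiv:2603.08682.

Bongers, S., Forré, P., Peters, J. and Mooij, J. M. (2021). Foundations of structural causal models with cycles and latent variables. *Annals of Statistics* 49.

Cai, R., Qiao, J., Zhang, K., Zhang, Z. and Hao, Z. (2018). Causal discovery from discrete data using hidden compact representation. *NeurIPS*.

Chicharro, D., Besserve, M. and Panzeri, S. (2020). Causal learning with sufficient statistics: an information bottleneck approach. Preprint.

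Dai, H., Albrecht, I., Spirtes, P. and Zhang, K. (2026). Distributional equivalence in linear non-Gaussian latent-variable cyclic causal models: characterization and learning. arXiv:2603.04780.

Delaigle, A. and Hall, P. (2012). Achieving near perfect classification for functional data. *JRSS B* 74.

Forré, P. and Mooij, J. M. (2018). Constraint-based causal discovery for non-linear structural causal models with cycles and latent confounders. *UAI*.

Hunt, B. R., Sauer, T. and Yorke, J. A. (1992). Prevalence: a translation-invariant "almost every" on infinite-dimensional spaces. *Bulletin of the AMS* 27.

Lacerda, G., Spirtes, P., Ramsey, J. and Hoyer, P. O. (2008). Discovering cyclic causal models by independent components analysis. *UAI*.

Lee, K.-Y. and Li, L. (2022). Functional structural equation model. *JRSS B* 84.

Li, K. and Tan, R. (2026). Functional causal discovery via conditional covariance ordering. arXiv:2609.27256.

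Mazaheri, B., Gordon, S., Rabani, Y. and Schulman, L. (2023). Causal discovery under latent class confounding. Preprint.

Ni, Y. (2026). Causal discovery beyond conditional independence. arXiv:2610.23543.

Roy, S., Wong, R. K. W. and Ni, Y. (2023). Directed cyclic graph for causal discovery from multivariate functional data. arXiv:2310.20537.

Sauer, T., Yorke, J. A. and Casdagli, M. (1991). Embedology. *Journal of Statistical Physics* 65.

Spirtes, P. (1995). Directed cyclic graphical representations of feedback models. *UAI*.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Yang, T.-L., Lee, K.-Y., Zhang, K. and Suzuki, J. (2024). Functional linear non-Gaussian acyclic model for causal discovery. arXiv:2401.09641.

Zhou, F., He, K., Wang, K., Xu, Y. and Ni, Y. (2023). Functional Bayesian networks for discovering causality from multivariate functional data. *Biometrics* 79.

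---

# Supplementary Materials

## A Proof of Theorem 2.1

**Step 1. The joint law.** Condition on $Z=z$. Let $\nu_j$ be the law of $W_j$, and let $\pi_j(\cdot\mid w_j)$ be the conditional density of $\epsilon_j$. By Assumption 2, the equation $s_j=g_j(s_{\mathrm{pa}(j)},\epsilon,w_j)$ has a unique solution $\epsilon=e_j(s,w_j)$. This solution is $C^1$ in $s$ by the implicit function theorem. Define

$$
\lambda_j=\frac{\pi_j(e_j\mid w_j)}{|\det D_\epsilon g_j|},\qquad
\eta_j=F_j(s_{\mathrm{pa}(j)},e_j,w_j),\qquad J=I-D_sg,
$$

with all derivatives evaluated at $\epsilon=e(s,w)$. The functions $\lambda_j$ and $\eta_j$, and the $j$th block row of $J$, depend only on $(s_{\mathrm{fa}(j)},w_j)$.

**Lemma A.1.** *Under Assumptions 1–3, $Y_j=\eta_j(S,W_j)$, and the law of $(S,W)$ given $Z=z$ is*

$$
\det J(s,w)\prod_j\lambda_j(s,w_j)\;ds\prod_j\nu_j(dw_j),\qquad\text{with }\det J>0. \tag{A.1}
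$$

*Proof.* This is the usual change of variables for simultaneous equations. Fix $w$. A point $s$ solves the embedded system for $(\epsilon,w)$ exactly when $e(s,w)=\epsilon$. By Assumption 3, $e(\cdot,w)$ is therefore a bijection and $\det J>0$.

Differentiating $s_j=g_j(s_{\mathrm{pa}(j)},e_j,w_j)$ gives $J=\operatorname{diag}(D_\epsilon g_j)\,D_se$. So $e(\cdot,w)$ is a diffeomorphism. The density of $S$ given $W=w$ is $|\det D_se|\prod_j\pi_j(e_j\mid w_j)$, which equals $\det J\prod_j\lambda_j$. ∎

**Step 2. Only parents can be determined continuously.**

**Lemma A.2.** *Under Assumptions 1–4, every $Y_\ell$ has full support. Let $\ell\ne j$, and suppose that $h(Y_\ell)=k(Y_j)$ almost surely, where $h$ is continuous, $k$ is Borel, and both take values in a Euclidean space. Then $h=\chi\circ\phi_\ell$ for a continuous $\chi$. If $\ell\notin\mathrm{pa}(j)$, then $\chi$ is constant. If $\ell\in\mathrm{pa}(j)$, then for almost every $s_{\mathrm{pa}(j)}$ we have $k(F_j(s_{\mathrm{pa}(j)},U_j))=\chi(s_\ell)$ almost surely.*

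*Proof.* Fix $z$. Let $\mu_i(s;\cdot)$ be the image of the measure $\lambda_i(s,w_i)\nu_i(dw_i)$ under $\eta_i(s,\cdot)$. It depends only on $s_{\mathrm{fa}(i)}$. Changing variables from $\epsilon_i$ to $s_i$ gives, for Borel $O$ and $A$,

$$
\int_A\mu_i(s;O)\,ds_i=\mathbb P\{F_i(s_{\mathrm{pa}(i)},U_i)\in O\cap\phi_i^{-1}(A)\mid Z=z\}. \tag{A.2}
$$

Each $\phi_i$ is an open map because its derivative is surjective. Fix a countable base of open sets in each $\mathcal H_i$. By (A.2), Assumption 4 and Fubini's theorem, almost every $s$ has the following two properties for all $i$:

- $0<\mu_i(s;\mathcal H_i)<\infty$;
- $\mu_i(s;O)>0$ for every basic open set $O$ with $s_i\in\phi_i(O)$.

Since $\det J>0$, Lemma A.1 shows that the law of $(S,Y)$ given $Z=z$ has the same null sets as

$$
ds\prod_i\mu_i(s;dy_i). \tag{A.3}
$$

In particular, $Y_\ell$ gives positive probability to every nonempty open set.

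For almost every $z$, the identity $h(y_\ell)=k(y_j)$ holds almost everywhere under (A.3). For such a $z$ and almost every $s$, it holds almost everywhere under the product measure $\mu_\ell(s;\cdot)\otimes\mu_j(s;\cdot)$. Both sides are then almost everywhere equal to one constant $c(s)$. Every neighborhood of a point of $\phi_\ell^{-1}(s_\ell)$ has positive $\mu_\ell(s;\cdot)$-measure. By continuity, $h=c(s)$ on this entire level set.

Thus $h$ is constant on almost every level set of $\phi_\ell$. Suppose that $\phi_\ell(y)=\phi_\ell(y')$ but $h(y)\ne h(y')$. Choose open neighborhoods $O$ and $O'$ of these points with $h(O)\cap h(O')=\emptyset$. Then $h$ is nonconstant on every level set over the nonempty open set $\phi_\ell(O)\cap\phi_\ell(O')$, which is a contradiction. Hence $h=\chi\circ\phi_\ell$. The map $\chi$ is continuous because $\phi_\ell$ is open and surjective.

We have shown that, for almost every $z$ and $s$,

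$$
k=\chi(s_\ell)\qquad\mu_j(s;\cdot)\text{-almost everywhere}. \tag{A.4}
$$

If $\ell\notin\mathrm{pa}(j)$, the nonzero measure $\mu_j(s;\cdot)$ does not depend on $s_\ell$. So $\chi$ is constant almost everywhere, and hence everywhere. If $\ell\in\mathrm{pa}(j)$, integrate (A.4) over $s_j$ using (A.2), and then over $z$. ∎

**Step 3. Conclusion.** If $\ell\to j$, any coordinate of $\phi_\ell$ is a nonconstant continuous function whose value at $Y_\ell$ is determined by $Y_j$. If the edge is absent, Lemma A.2 excludes such a function. This proves (a).

For an edge $\ell\to j$, the identity $\phi_\ell(Y_\ell)=k(Y_j)$ is a property of the law of $Y$. It therefore holds in any competing model. Apply Lemma A.2 to that model with $h=\phi_\ell$. Since $\phi_\ell$ is nonconstant, we obtain $\ell\in\mathrm{pa}'(j)$, the factorization $\phi_\ell=\chi\circ\phi'_\ell$, and the identity in (c).

Finally, $\ker D\phi'_\ell(y)$ is the tangent space of a level set of $\phi'_\ell$, and $\phi_\ell$ is constant on that level set. So this kernel lies in $\ker D\phi_\ell(y)$, which completes (b). ∎

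## B Proof of Theorem 2.2

**Step 1. Conditional rank.** Say that a probability measure $Q$ on a product of two spaces has rank at most $r$ if every $(r+1)\times(r+1)$ matrix $(Q(A_a\times B_b))$ is singular. It suffices to test sets from countable generating algebras, so this is a Borel condition on $Q$. Write $\operatorname{rk}(X;X'\mid T)\le r$ if the conditional law of $(X,X')$ given $T$ almost surely has this property. We use three elementary facts.

**(R1)** The rank is at most $r$ if and only if $Q$ has a density $\sum_{i\le r}a_i(x)b_i(x')$ with respect to a product of σ-finite measures.

For sufficiency, first use sets of finite measure on which all the factors are bounded, and then exhaust the two spaces. For necessity, choose a nonsingular matrix $G=(Q(A_a\times B_b))$ of maximal size. Its bordered determinants vanish, so

$$
Q(A\times B)=\sum_{a,b}Q(A\times B_b)\,(G^{-1})_{ba}\,Q(A_a\times B).
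$$

This gives the required density with respect to the product of the marginals.

**(R2)** Rank does not increase when maps are applied separately to $X$ and $X'$. It is subadditive under finite mixtures. Both statements follow from the definition.

**(R3)** If $\operatorname{rk}(X;X'\mid T)\le r$, then $\operatorname{rk}(X;X'\mid T,\psi(X),\psi'(X'))\le r$ for any Borel maps $\psi$ and $\psi'$.

To see this, fix $T$ and take the density from (R1) with respect to the marginals. Disintegrate the marginals along $\psi$ and $\psi'$. With respect to the product of the disintegrated measures, the new conditional law has the same density up to a constant.

**Step 2. A rank bound.** We claim that any model satisfying Assumptions 1–3, with $Z$ taking $M$ values, obeys

$$
\operatorname{rk}\big(Y_j;Y_{[p]\setminus\{j\}}\mid S_{\mathrm{fa}(j)}\big)\le M\binom{K_{\mathrm{fa}(j)}}{K_j}. \tag{B.1}
$$

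Fix $z$. The $j$th block row of $J$ has $K_j$ rows and vanishes outside the columns belonging to $\mathrm{fa}(j)$. Laplace expansion along these rows writes $\det J$ as a sum of $\binom{K_{\mathrm{fa}(j)}}{K_j}$ terms. Each term is a function of $(s_{\mathrm{fa}(j)},w_j)$ times a function of $(s,w_{-j})$.

By (A.1) and (R1), given $Z$ and $S_{\mathrm{fa}(j)}$, the joint law of $W_j$ and $(S_{[p]\setminus\mathrm{fa}(j)},W_{-j})$ has rank at most this binomial coefficient. Under this conditioning, $Y_j$ is a function of the first variable, and the other curves are functions of the second. Applying (R2), and then mixing over $Z$, proves (B.1).

**Step 3. Comparison with a competing model.** Fix a true edge $\ell\to j$ and a competing model with the same law. Put $\psi=\phi'_\ell$ if $\ell\in\mathrm{pa}'(j)$. Otherwise let $\psi$ be the map to $\mathbb R^0$. We show that

$$
\ker D\psi(y)\subseteq\ker D\phi_\ell(y)\qquad\text{for all }y\in\mathcal H_\ell. \tag{B.2}
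$$

Since $K_\ell\ge1$, this rules out the second choice of $\psi$. It therefore proves both parts of Definition 2.1.

Suppose that (B.2) fails at $y_\ell^0$. Then some coordinate $c$ of $\phi_\ell$ makes the derivative of $(\psi,c)$ surjective at $y^0_\ell$. Choose any $y_j^0\in\mathcal H_j$. Because $K'_j<\dim\mathcal H_j$, some continuous linear functional $b$ makes the derivative of $(\phi'_j,b)$ surjective at $y_j^0$.

For $n$ large, these two derivatives remain surjective when restricted to $\mathcal H_\ell^n$ and $\mathcal H_j^n$. By continuity, the same holds throughout open neighborhoods $O_\ell$ of $y_\ell^0$ and $O_j$ of $y_j^0$.

Write $Y=(X,X',T)$ as in Definition 2.3. Condition on $T$, $\phi'_j(Y_j)$, $\psi(Y_\ell)$, and the indicators of $Y_j\in O_j$ and $Y_\ell\in O_\ell$. The resulting σ-field is generated by $S'_{\mathrm{fa}'(j)}$, a function of $Y_j$, and a function of the other curves. By (B.1) for the competing model, (R2) and (R3), the conditional law of $(X,X')$ almost surely has rank at most some finite $r$.

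The event $\{Y_j\in O_j,\ Y_\ell\in O_\ell\}$ has positive probability. On it, this conditional law is proportional to

$$
f(x,x',t)\,\alpha(dx)\,\beta(dx').
$$

Here $\alpha$ is obtained from a nondegenerate Gaussian measure on $\mathcal H_j^n$ by restricting to the $t$-slice of $O_j$ and conditioning on $\phi'_j$. The measure $\beta$ is obtained in the same way from $O_\ell$ and $\psi$.

A $C^1$ map with surjective derivative between Euclidean open sets sends absolutely continuous laws to absolutely continuous laws. So, almost surely, $b$ has an atomless law under $\alpha$, and $c$ has an atomless law under $\beta$. It follows that $E=\operatorname{supp}\alpha$ is uncountable, and that $\phi_\ell$ takes uncountably many values on $E'=\operatorname{supp}\beta$.

Take $r+1$ points in each of $E$ and $E'$, and apply the rank bound to small balls around them. Divide each row and column by the $\alpha$- or $\beta$-measure of its ball, and let the balls shrink. By continuity of $f$, the matrix $(f(x_a,x'_b,t))$ is singular. Thus $f(\cdot,\cdot,t)$ has rank at most $r$ on $E\times E'$. Richness says that this almost surely does not happen, a contradiction. ∎

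## C Proof of Proposition 2.3

By inner regularity, each $\gamma_j$ is carried by a union of disjoint compact sets $X_{j1},X_{j2},\dots$, with $X_{j1}$ nonempty. Give this union $X_j$ the disjoint-union topology. The density $f$ is positive and continuous on $X=\prod_jX_j$. Put $L_{jn}=X_{j1}\cup\dots\cup X_{jn}$, which is compact and open in $X_j$, and let $L_n=\prod_jL_{jn}$.

**Step 1.** Let $q$ be positive and continuous on $X$, and fix $N$. We construct a finite sum $v$ of products of strictly positive continuous functions of the individual coordinates such that

$$
v\le\tfrac34q\ \text{ on }X,\qquad v\ge\tfrac14q\ \text{ on }L_N. \tag{C.1}
$$

Fine partitions of unity on the sets $L_{jN}$ give a finite sum $v_0$ of products $\prod_ju_j(y_j)$ with $q/4\le v_0\le q/2$ on $L_N$. Each factor $u_j$ is continuous, nonnegative, and zero off $L_{jN}$.

Set $m_n=\min(1,\min_{L_n}q)$, and let $a_j$ equal $m_n$ on $X_{jn}$. Obtain $v$ by replacing every $u_j$ with $u_j+\zeta a_j$, where $0<\zeta\le1$.

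Expand $v-v_0$. Each term contains at least one factor $\zeta a_j$, and it vanishes unless its other coordinates lie in the sets $L_{jN}$. At a point where the term is nonzero, let $n$ be the largest index for which a coordinate carrying an $a$-factor lies in $X_{jn}$. The term is at most a constant times $\zeta m_n$, while $q\ge m_{\max(n,N)}\ge m_nm_N$. Hence $v-v_0\le q/4$ everywhere for small $\zeta$. This gives (C.1).

**Step 2.** Start with $q_0=f$. For $N=1,2,\dots$, apply Step 1 to $q_{N-1}$ and subtract the resulting sum to obtain $q_N$. Then $0<q_N\le q_{N-1}$ on $X$, and $q_N\le\frac34q_{N-1}$ on $L_N$. So $q_N\to0$ pointwise, and

$$
f(y)=\sum_{z=1}^\infty\prod_ja_{zj}(y_j)\qquad\text{on }X,
$$

with every $a_{zj}>0$. All these factors are integrable because $f$ is.

After normalization, the law is a countable mixture of product measures whose factors are equivalent to the $\gamma_j$. Let $Z$ be the mixture index, and take $K_j=0$ and $Y_j=W_j$. Assumptions 1–3 are immediate. Assumption 4 holds because every factor has full support. ∎

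## D Proof of Theorem 3.1

**Step 1. The assumptions.** Since $\phi_j\Lambda_j=0$, neither $g$ nor $S$ changes, and $Y_j=Y_j^0+\Lambda_jS_{\mathrm{pa}(j)}$. Assumptions 1–3 are inherited. Translation by an element of $\mathcal N_j$ preserves both $\phi_j(O)$ and $\phi_j^{-1}(A)$, so Assumption 4 is inherited as well.

**Step 2. Recovering the input.** Let $k=K_{\mathrm{pa}(j)}$, and consider the subspace

$$
\{(\Gamma_j^{1/2}u,\Lambda_j^*u):u\in\mathcal N_j\}\subseteq\mathcal N_j\oplus\mathbb R^k .
$$

A pair $(x,c)$ is orthogonal to it exactly when $\Gamma_j^{1/2}x+\Lambda_jc=0$. Under (3.2) this forces $c=0$. The closure of the subspace therefore contains $(0,v)$ for every $v\in\mathbb R^k$.

Choose $u_n\in\mathcal N_j$ with $\Gamma_j^{1/2}u_n\to0$ and $\Lambda_j^*u_n\to v$. We have

$$
\langle u_n,Y_j\rangle-v\cdot S_{\mathrm{pa}(j)}=\langle u_n,Y_j^0\rangle+(\Lambda_j^*u_n-v)\cdot S_{\mathrm{pa}(j)}.
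$$

The first term on the right has variance $\|\Gamma_j^{1/2}u_n\|^2\to0$. The variance of the second also tends to zero, since $S$ has finite second moments. Adjusting the means shows that the model is linearly revealing. An almost surely convergent subsequence shows that it is revealing.

**Step 3. Genericity.** By Lemma A.2, $Y_j^0$ has full support. So $\Gamma_j$ is injective on the infinite-dimensional space $\mathcal N_j$. Let $\xi\sim N(0,\Gamma_j)$, and let $L\subseteq\mathcal N_j$ be a finite-dimensional subspace. We claim that

$$
\mathbb P(\xi\in\operatorname{ran}\Gamma_j^{1/2}+L)=0. \tag{D.1}
$$

Use the eigencoordinates of $\Gamma_j$, divided by the square roots of the eigenvalues. Then $\xi$ becomes a sequence of independent standard normal variables, and $\operatorname{ran}\Gamma_j^{1/2}$ becomes $\ell^2$.

Consider the squared distance from the first $n$ coordinates of $\xi$ to the corresponding truncation of $L$. It is chi-squared with at least $n-\dim L$ degrees of freedom, and it is nondecreasing in $n$. So it tends to infinity almost surely. On the event in (D.1) it would stay bounded, which proves the claim.

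Apply (D.1) to the columns of $\Lambda_j$ in turn, with $L$ spanned by the previous columns and the mean of the current one. This shows that (3.2) holds almost surely.

Finally, the set where (3.2) fails at node $j$ is the union over $n\ge1$ of

$$
\{\Lambda_j:\ \Lambda_jc=\Gamma_j^{1/2}x\text{ for some }\|c\|=1,\ \|x\|\le n\}.
$$

Each of these sets is closed, because $\Gamma_j^{1/2}$ maps closed balls to compact sets. Each is null for a Gaussian measure of full support, so it has empty interior. Their union is therefore meagre. ∎

## E Proof of Theorem 3.2

**Step 1. The density.** Append to $W_j$ an independent coin and a uniform variable that generates the draw (3.3) inside the level set of $\phi_j$. This leaves $g_j$ unchanged, so Assumptions 1–3 and 5 persist. Summing over the set $C$ of nodes that replace their output gives the density

$$
f^\theta=\sum_{C\subseteq[p]}\delta^{|C|}(1-\delta)^{p-|C|}f_C\prod_{i\in C}(1+h_i).
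$$

It is positive, locally Lipschitz in $y$, and jointly continuous in $(y,\theta)$ for the product topology on $\theta$. For each $j$ we can write

$$
f^\theta=A_j+B_jh_j, \tag{E.1}
$$

where $A_j$ and $B_j$ are locally Lipschitz, $B_j>0$, and neither depends on $(\theta_{jm})_m$.

**Step 2. Interpolation.** Take distinct points $(y^a,s^a)\in\mathcal H_j\times\mathbb R^{K_{\mathrm{pa}(j)}}$, for $a=1,\dots,q$. We claim that the vectors $(b_{jm}(y^a,s^a))_{a\le q}$, for $m\ge1$, span $\mathbb R^q$.

Suppose that $(v_a)$ is orthogonal to all of them, and consider the finite signed measure

$$
\sum_av_a\{\delta_{y^a}-\gamma_j(\cdot\mid\phi_jy^a)\}\otimes\delta_{s^a}.
$$

Its characteristic functional vanishes on a dense set, so the measure is zero. The Gaussian conditional laws have no atoms because $K_j<\dim\mathcal H_j$. The mass at $(y^a,s^a)$ is therefore $v_a$, and hence $v_a=0$.

**Step 3. A dimension count.** Fix an edge $\ell\to j$, integers $n$ and $r$, and a value of $t$. Choose $N>2(n+r)$. Let $\Omega$ be the set of tuples

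$$
\mathbf x=(x_1,\dots,x_N,x'_1,\dots,x'_N)\in(\mathcal H_j^n)^N\times(\mathcal H_\ell^n)^N
$$

in which the $x_a$ are distinct and the $\phi_\ell x'_b$ are distinct. This is an open subset of a Euclidean space of dimension at most $2nN$. Put

$$
P(\mathbf x,\theta)=\big(f^\theta(x_a,x'_b,t)\big)_{a,b\le N}.
$$

We show that, for almost every $\theta$, this matrix has rank greater than $r$ at every $\mathbf x\in\Omega$.

Fix $\mathbf x^0\in\Omega$. The $N^2$ corresponding arguments $(y_j,s_{\mathrm{pa}(j)})$ of $h_j$ are distinct. By Step 2, some $N^2$ of the functions $b_{jm}$ have an invertible evaluation matrix at these arguments. That matrix stays invertible on a neighborhood $\Omega_0$ of $\mathbf x^0$. Let $\vartheta\in\mathbb R^{N^2}$ collect the coordinates $\theta_{jm}$ attached to these functions, and fix all other coordinates of $\theta$.

By (E.1), for each $\mathbf x\in\Omega_0$, the map $\vartheta\mapsto P(\mathbf x,\theta)$ extends to an affine bijection from $\mathbb R^{N^2}$ onto the $N\times N$ matrices. Its inverse $\Theta(\mathbf x,\cdot)$ is locally Lipschitz jointly in both arguments. Every $\vartheta$ that gives rank at most $r$ somewhere in $\Omega_0$ belongs to

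$$
\{\Theta(\mathbf x,G_1G_2^\top):\ \mathbf x\in\Omega_0,\ G_1,G_2\in\mathbb R^{N\times r}\}.
$$

This is a locally Lipschitz image of a set of dimension at most $2nN+2rN<N^2$. It therefore has Lebesgue measure zero.

The set of $(t,\theta)$ for which some $\mathbf x$ in a given open subset of $\Omega$ gives rank at most $r$ is Borel. Indeed, it is the projection of a closed set along a σ-compact space. We may therefore integrate over the fixed coordinates of $\theta$. Covering $\Omega$ by countably many neighborhoods $\Omega_0$ proves the claim.

**Step 4. Conclusion.** By Fubini's theorem, for almost every $\theta$ the conclusion of Step 3 holds for $\gamma$-almost every $t$. Intersect these events over all edges and all $n$ and $r$. Any sets $E$ and $E'$ as in Definition 2.3 contain a tuple from $\Omega$. The rank of $f^\theta(\cdot,\cdot,t)$ on $E\times E'$ thus exceeds every $r$. ∎

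## F Proof of Theorem 4.1

**Step 1. Population quantities.** The denominators in $\Delta_m$ are positive, since $Y_\ell$ has full support. Let $d_m(a)$ be the squared $L^2$ distance from $\langle a,Y_\ell\rangle$ to the affine functions $c+\langle u,Y_j\rangle$ with $u\in T_j^m$. As $m$ grows, the quadratic forms $d_m$ decrease to a quadratic form $d_\infty$. This limit is the squared distance to the closure of all continuous affine functions of $Y_j$.

If $\ell\to j$, then $d_\infty$ vanishes on the nonzero subspace $\mathcal D_\ell\subseteq V_\ell$. Hence $\Delta_m(\ell,j)\to0$.

If the edge is absent and $d_\infty(a)=0$, then $\langle a,Y_\ell\rangle$ is almost surely a Borel function of $Y_j$. Lemma A.2 gives $a=0$. So $d_\infty$ is positive definite on the finite-dimensional space $V_\ell$, and

$$
\Delta_m(\ell,j)\ge\min_{0\ne a\in V_\ell}\frac{d_\infty(a)}{\operatorname{Var}\langle a,Y_\ell\rangle}>0 .
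$$

Taking the minimum over the finitely many non-edges proves (a).

**Step 2. Sampling error.** We use Theorem 4.6.1 of Vershynin (2018). Let an $n\times d$ matrix have independent, centered, isotropic rows with sub-Gaussian norm at most $\kappa'$. With probability at least $1-2e^{-t^2}$, all its singular values lie within $C_0\kappa'^2(\sqrt d+t)$ of $\sqrt n$, where $C_0$ is an absolute constant.

For each pair $(\ell,j)$, collect the coordinates in $V_\ell$ and $T_j^m$ of the $n$ differences, and whiten them on the range of their covariance. The resulting rows have dimension at most $R+m$ and sub-Gaussian norm at most $2\kappa$.

Take $t^2=\log(2p^2/\alpha)$ and apply a union bound over the pairs. Under the stated condition on $n$, with probability at least $1-\alpha$, every empirical second moment in $\widehat\Delta_m$ lies between $1/2$ and $3/2$ times its expectation. On this event,

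$$
\Delta_m(\ell,j)/3\le\widehat\Delta_m(\ell,j)\le3\Delta_m(\ell,j)\qquad\text{for all }\ell\ne j.
$$

Every edge then has $\widehat\Delta_m<\tau$, and every non-edge has $\widehat\Delta_m\ge\Delta_*/3\ge\tau$. This proves (b). ∎
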